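# The Cost of Reading One Weight in Linear Q-Learning: An Iterated Logarithm Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear Q-learning is considered interpretable because its weights can be read one at a time. Yi, Lin, Fan and Wang (2025) bound the error of the whole weight vector by $n^{-\rho}$ up to logarithms, where $\rho=r/(2r+s+1)$ and $r,s$ measure regularity and effective dimension. We ask how much better a single weight can be estimated. At the last stage the gain is polynomial. We prove that $k\ge1$ stages before the end, no estimator can beat $(n\log^{(k)}n)^{-\rho}$, where $\log^{(k)}$ is the $k$-fold iterated logarithm. A debiased spectral estimator attains this bound for $k=1$ and $k=2$. The exact minimax rates there are therefore $(n\log n)^{-\rho}$ and $(n\log\log n)^{-\rho}$. These results concern the population weights of linear Q-learning and allow the linear model to be inexact. When it is exact, the lower bound $(n\log n)^{-\rho}$ holds for every $k\ge1$ and is attained at $k=1$.

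## 1. Introduction

Managers who adopt a policy learned from historical records usually want to know why it acts as it does. In linear Q-learning they look at individual weights, asking for example whether user activity counts for or against a recommendation. Such an explanation is only as reliable as the weight behind it.

Yi et al. (2025) develop a spectral based linear Q-learning method for this purpose, and they interpret its policies through individual feature weights. Their theory controls all weights of a stage together. With $n$ trajectories, regularity exponent $r$ and effective dimension exponent $s$, their parameter error is of order $n^{-(r+1/2)/(2r+s+1)}$ in prediction norm and $n^{-r/(2r+s+1)}$ in Euclidean norm, up to logarithms. They decompose it into bias, variance, and a multi-stage error inherited from later stages.

For one weight this guarantee looks wasteful. In regression a single coefficient is estimable at the faster rate $n^{-r/(2r+1)}$, whatever the value of $s$. One might hope that a better treatment of the multi-stage error would recover this rate at every stage. We show that it cannot, and that the room for improvement shrinks rapidly with the number of remaining stages.

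- **As a limit on all methods,** we prove that $k$ stages before the end, the effective sample size is at most $n\log^{(k)}n$. The bound applies even to finding the sign of a weight when transitions and the logging policy are known. It rests on a recursive construction in which each stage weakens the signal by a constant factor and hides it exponentially better.
- **Methodologically,** we give a debiased spectral estimator with effective sample size $n\log n$ for $k=1$ and $n\log\log n$ for $k=2$. It handles arbitrary bounded features with an unknown distribution.

Section 2 gives the setting and related work. Section 3 presents the hard instances and the estimator. Section 4 states the results, and Section 5 lists what remains open. All proofs are in Appendix B.

## 2. Problem setting and related work

### 2.1. Formulation connection: from multi-stage regression to a single weight

At stage $t=1,\dots,T$, a trajectory has history $H_t$, action $A_t$ in a finite set $\mathcal A$, and reward $R_t$. The feature maps $x_t(h,a)\in\mathbb R^{d_t}$ are known, and their dimensions are finite but unrestricted. Put $X_t=x_t(H_t,A_t)$ and $\Sigma_t=E[X_tX_t^\top]$. Starting from $V_{T+1}=0$, define

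$$Y_t^*=R_t+V_{t+1}(H_{t+1}),\qquad \theta_t^*=\arg\min_\theta E\big(Y_t^*-\langle X_t,\theta\rangle\big)^2,\qquad V_t(h)=\max_a\langle x_t(h,a),\theta_t^*\rangle,$$

taking the minimizer of least norm. These are the weights that linear Q-learning would return from unlimited data. They are the usual target of inference for dynamic treatment regimes (Laber et al. 2014).

We call the model *exact* if the Bellman residual $E[Y_t^*\mid H_t,A_t]-\langle X_t,\theta_t^*\rangle$ vanishes for every $t$. Then $\langle x_t,\theta_t^*\rangle$ is the optimal Q-function, as Yi et al. assume.

For a class $\mathcal M$ of problems, let $\mathfrak R_{n,t}(\mathcal M)$ be the infimum of all $\epsilon$ for which some estimator satisfies

$$\Pr\big(|\hat\theta_{t,j}-\theta^*_{t,j}|>\epsilon\big)\le 1/4$$

for each problem in $\mathcal M$ and each coordinate $j$.

### 2.2. Intrinsic phenomenon: maxima turn noise into bias

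When one regression coefficient is estimated, the noise in the others largely averages out. A maximum over actions prevents this cancellation. If two actions have values $\pm q$, the next-stage value is $|q|$, and near a tie noise of either sign increases it. Errors in many later weights can thus accumulate in one earlier weight. The question is how much of this bias can be removed when maxima and regressions alternate.

### 2.3. Related work

**2.3.1. Spectral methods.** The whole-vector rates above are minimax in regression (Caponnetto and De Vito 2007, Blanchard and Mücke 2018). Faster rates for linear functionals are classical (see Cai and Hall 2006). We claim no novelty for the last-stage rate and include it as a benchmark.

**2.3.2. Nonregularity in Q-learning.** Ties between actions make earlier coefficients nonregular (Robins 2004, Laber et al. 2014). In fixed dimension this affects limit laws and leaves the rate at $n^{-1/2}$. Whitehouse et al. (2026) obtain root-$n$ inference for optimal values by smoothing, under conditions on near ties and nuisance rates. Lee et al. (2023) study optimal values in one-stage linear bandits through lower bounds and polynomial approximation. We impose no condition on ties and track the effect of successive stages.

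**2.3.3. Nonsmooth functionals.** The closest statistical results concern $L_1$ norms in Gaussian models (Lepski et al. 1999, Cai and Low 2011, Han et al. 2020). There, moment matching and polynomial approximation give effective sample size $n\log n$. Our lower bound for $k=1$ adapts that method. Those works involve one layer of nonsmoothness, and we know of no earlier counterpart to the iterated bound or the exact $n\log\log n$ rate.

We also borrow several devices. Hiding structure behind a Hadamard transform is inspired by Forrelation (Aaronson 2010), and we use bounded indistinguishability in the sense of Bogdanov et al. (2016). Our product correction is a fixed-sample version of the Poisson estimator of an exponential (see Beskos et al. 2006). Taylor estimators built from independent copies appear in Koltchinskii and Li (2023).

## 3. Methodology

For a gain factor $\ell\in[1,\log n]$, write

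$$\lambda=(n\ell)^{-1/(2r+s+1)},\qquad \delta=\lambda^{r+1/2}. \tag{1}$$

Both constructions use the density $f(u)\propto(\sin(u/8)/u)^8$. It is symmetric and has a finite sixth moment. Its characteristic function $\hat f$ is a multiple of the eightfold convolution of $1_{[-1/8,1/8]}$, so it is nonnegative and vanishes outside $(-1,1)$.

### 3.1. Road-map: hiding a sign behind nested maxima

Fix $k\ge1$ with $t+k\le T$, and take $\ell=\log^{(k)}n$. For $\sigma=\pm1$, define the probability law

$$\pi_\sigma(du)=f(u)(1-\sigma\cos 2u)\,du.$$

Let $K_0=\lceil3\ell\rceil$. For $1\le j<k$, let $L_j$ be the least power of two that is at least $(3\log^{(k-j)}n)^2$. The constants $c_0,\varepsilon,J$ below are fixed in Appendix B.

There are two actions $\pm1$, logged uniformly at random, and an absorbing state with zero features and rewards. Stages $t+1,\dots,t+k$ consist of nested *blocks*. A block of height $j$ lies at stage $t+k-j$ and is entered at a uniformly chosen state. Different blocks use disjoint feature coordinates, with a scale $\kappa_j$ depending only on height.

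Each block has a hidden sign $\sigma$, which determines a prior on the reward means below it. Its *value* $Z$ is the average of $V_{t+k-j}$ over its states. Define $m_j$ and $\Delta_j$ through the prior means

$$E_\sigma Z=m_j+\sigma\Delta_j.$$

**Height zero.** The block, called a *cell*, has one state and one coordinate. Action $a$ has feature $a\kappa_0$, yields a reward in $\{\pm1\}$ with mean $aq$, and leads to the absorbing state. The prior is

$$q=c_0\delta K_0\sin(U/K_0),\qquad U\sim\pi_\sigma.$$

Hence $Z=|q|$.

**Height $j\ge1$.** Let $L=L_j$, and let $W$ be an orthogonal $L\times L$ matrix with entries $\pm L^{-1/2}$ and rows $W_i$. The block has $L$ coordinates and $2L$ states.

- At *anchor* $l\le L$, both actions have feature $\kappa_je_l$ and reward $-m_{j-1}$. They lead uniformly to one of the anchor's own $J$ child blocks of height $j-1$.
- At *probe* $i\le L$, action $a$ has feature $a\kappa_jW_i$ and reward zero, and leads to the absorbing state.

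To draw the prior, sample $u\sim\pi_\sigma^{\otimes L}$. Given $u$, draw all child signs independently, with mean $\sin(\varepsilon(W^\top u)_l)$ under anchor $l$. Then draw the children independently given their signs.

Let $y_l$ be the average value of the children of anchor $l$, minus $m_{j-1}$. The block's weights minimize $\|y-\kappa_j\theta\|^2+\|\kappa_jW\theta\|^2$. Therefore

$$\kappa_j\theta^*=\frac y2,\qquad Z=\frac1{4L}\Big(\sum_l y_l+\|Wy\|_1\Big). \tag{2}$$

Since $Wy$ is approximately proportional to $u$, the value detects $\sigma$. Yet any $\sqrt L$ child signs carry no information about $\sigma$.

**The root.** Stage $t$ has one state and one coordinate. Action $-1$ has zero feature and reward, and leads to the absorbing state. Action $+1$ has feature $\sqrt{2\tau}$ and reward $-m_{k-1}$, and leads uniformly to one of $M$ blocks of height $k-1$. These blocks share one sign and are independent given it. With $\bar Z$ their average value,

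$$\Sigma_t=\tau,\qquad \theta_t^*=(\bar Z-m_{k-1})/\sqrt{2\tau}. \tag{3}$$

Each stage before $t$ has one state, constant feature $1$, and reward zero.

### 3.2. Algorithm design: debiased spectral Q-learning

Write $P_S$ for the average over a batch $S$ of trajectories. All batches below are disjoint.

**Step 1: pilot.** Split half of the data equally into batches $S_1,\dots,S_T$. Let $\hat\Sigma_t=P_{S_t}X_tX_t^\top$ and $G_t=g_\lambda(\hat\Sigma_t)$, where $g_\lambda(u)=u^{-1}1_{u\ge\lambda}$ is the spectral cut-off filter. Starting from $V^0_{T+1}=0$, compute

$$\theta_t^0=G_tP_{S_t}\big[X_t(R_t+V^0_{t+1})\big],\qquad V_t^0(h)=\max_a\langle x_t(h,a),\theta_t^0\rangle.$$

For a function $V$ of the next history, define the correction

$$\zeta_t(V)=G_tX_t\big(R_t+V(H_{t+1})-\langle X_t,\theta_t^0\rangle\big).$$

**Step 2: smoothing.** Let $\phi(q)=E\max_a(q_a+U_a)$, where the $U_a$ are independent with density $f$. Put $\omega=c_1\ell$ for a small constant $c_1$. Abbreviating $x_a=x_t(h,a)$, set

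$$b^2=\frac1{n\omega}\sum_a x_a^\top(\hat\Sigma_t+\lambda I)^{-1}x_a,\qquad z(\theta)=\Big(\frac{\langle x_a,\theta\rangle}{b}\Big)_{a\in\mathcal A},\qquad \psi_{t,h}(\theta)=b\,\phi(z(\theta)).$$

The bandwidth $b$ depends on $t$ and $h$. If $b=0$, set $\psi_{t,h}=0$.

**Step 3: one maximum.** The routine $\mathrm{Debias}(\nu)$ uses two new batches of size $\nu$. Let $\zeta_1,\dots,\zeta_\nu$ be the values of $\zeta_T(0)$ on the first batch, and let $S$ be the second. The routine returns

$$\tilde\theta=\theta_{T-1}^0+P_S\zeta_{T-1}(\tilde V),\qquad \tilde V(h)=\Big[\prod_{i=1}^\nu\big(1+\nu^{-1}\zeta_i\cdot\nabla\big)\psi_{T,h}\Big](\theta_T^0). \tag{4}$$

For $t=T-1$, take $\ell=\log n$ and output $\mathrm{Debias}(\lfloor n/4\rfloor)$.

**Step 4: two maxima.** For $t=T-2$, take $\ell=\log\log n$ and $K=\lfloor(\log n)^{1/3}\rfloor$. Compute $\tilde\theta_0=\mathrm{Debias}(\lfloor n/16\rfloor)$ and $K$ copies $\tilde\theta_i=\mathrm{Debias}(\lfloor n/(16K)\rfloor)$. With a final batch $S$ of size $\lfloor n/4\rfloor$, output

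$$\hat\theta=\theta^0_{T-2}+P_S\zeta_{T-2}(\hat V),\qquad \hat V(h)=\sum_{j=0}^K\frac1{j!}\Big[\prod_{i=1}^j\big((\tilde\theta_i-\tilde\theta_0)\cdot\nabla\big)\psi_{T-1,h}\Big](\tilde\theta_0). \tag{5}$$

## 4. Theoretical behavior

We use the five assumptions of Yi et al., with independent sampling and unit bounds. Fix $r>0$, $0<s\le1$, $C_0\ge1$ and $\mu\ge2$. The following hold at every stage.

**Assumption 1.** The $n$ trajectories are independent and identically distributed.

**Assumption 2.** $\|x_t(h,a)\|\le1$ and $|R_t|\le1$.

**Assumption 3.** $\theta_t^*=\Sigma_t^r\vartheta_t$ for some $\|\vartheta_t\|\le1$.

**Assumption 4.** $\operatorname{Tr}(\Sigma_t(\Sigma_t+uI)^{-1})\le C_0u^{-s}$ for all $u>0$.

**Assumption 5.** Every action has probability at least $1/\mu$ given the history.

Let $\mathcal M$ be this class and $\mathcal M_{\rm ex}$ its subclass of exact models. Constants, and the meaning of "large $n$", depend only on $r,s,C_0,\mu,T$.

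**Theorem 1 (lower bound).** *Let $k\ge1$ and $t+k\le T$, and take $\ell=\log^{(k)}n$ in (1). For large $n$ and every $\tau\in[\lambda,1/2]$, there is a family in $\mathcal M$ with the following properties.*

1. *Its members differ only in the reward law at stage $t+k$.*
2. *Every member has $d_t=1$, $\Sigma_t=\tau$ and $|\theta_t^*|\ge c\,\delta/\sqrt\tau$.*
3. *Every procedure reports the wrong sign of $\theta_t^*$ with probability at least $1/3$ on some member.*

*For $k=1$ the family lies in $\mathcal M_{\rm ex}$. For $k\ge2$ its Bellman residuals have $L^2$ norm at most $\delta$.*

**Theorem 2 (upper bound).** *In (1), take $\ell=\log n$ if $T-t=1$, $\ell=\log\log n$ if $T-t=2$, and $\ell=1$ if $T-t\ge3$. Let $\hat\theta_t$ be the output of Step 3, Step 4 or Step 1, respectively. For large $n$, every problem in $\mathcal M$ and every fixed vector $v$, with probability at least $3/4$,*

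$$|\langle v,\hat\theta_t-\theta_t^*\rangle|\le C\,\delta\,\|(\Sigma_t+\lambda I)^{-1/2}v\|.$$

Take $\tau=\lambda$ in Theorem 1 and a coordinate vector in Theorem 2. Together with the benchmark in Appendix B.3, this gives the following rates.

**Corollary 1.** *With $\rho=r/(2r+s+1)$, the order of $\mathfrak R_{n,t}$ is as follows.*

| $k=T-t$ | Over $\mathcal M$ | Over $\mathcal M_{\rm ex}$ |
|---|---|---|
| $0$ | $n^{-r/(2r+1)}$ | $n^{-r/(2r+1)}$ |
| $1$ | $(n\log n)^{-\rho}$ | $(n\log n)^{-\rho}$ |
| $2$ | $(n\log\log n)^{-\rho}$ | between $(n\log n)^{-\rho}$ and $(n\log\log n)^{-\rho}$ |
| $\ge3$ | between $(n\log^{(k)}n)^{-\rho}$ and $n^{-\rho}$ | between $(n\log n)^{-\rho}$ and $n^{-\rho}$ |

Thus the whole-vector exponent of Yi et al. cannot be improved for even one weight at any stage before the last. For $r=s=1$, the exponent drops from $1/3$ to $1/4$ as soon as one later decision exists. Over $\mathcal M$, with three or more later decisions, no method improves on spectral cut-off by more than a factor $O(\log\log\log n)$ in effective sample size.

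**Remark 1.** Take $\tau=1/2$ and $k=1$ in Theorem 1. Stage $t$ is then a well-conditioned scalar regression, which would have rate $n^{-1/2}$ if $Y_t^*$ were observed. Its actual minimax error has order $(n\log n)^{-(r+1/2)/(2r+s+1)}$. The multi-stage term in the decomposition of Yi et al. is therefore unavoidable, up to logarithms.

**Remark 2.** The inexactness used for $k\ge2$ is small. The residual bound $\delta$ is $o(n^{-(r+1/2)/(2r+s+1)})$, below the worst-case prediction error of Q-learning itself.

## 5. Conclusion and future work

A single weight is much cheaper than the whole vector only at the last stage. Before that, debiasing gains exactly a factor $\log n$ in effective sample size across one maximum, exactly $\log\log n$ across two, and at most $\log^{(k)}n$ across $k$.

Two gaps remain. We have not proved that the iterated bound is attained for $k\ge3$. We also do not know whether it holds in exact models for $k\ge2$. In addition, our estimators use $r$ and $s$ and require independent trajectories, so adaptive and mixing versions are left for future work.

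## Appendix A. Theoretical challenges

**Challenge 1: Repeating a moment-matching argument.** Ordinary averaging of hidden signs confines the next value to a short interval, on which matching many moments leaves little signal. The orthogonal map in (2) recreates the heavy-tailed variables $u_i$ from bounded signs. This permits $\sqrt L$ matched moments at a constant loss of signal.

**Challenge 2: Repeating a bias correction.** The outer correction (5) needs many independent inner estimates, and splitting the data makes them very noisy. They must also have nearly the same mean as the expansion point $\tilde\theta_0$. A discrepancy of order $\delta$ in $L^2$ could concentrate on rare histories and be magnified by the polynomial. The product in (4) makes these means agree within $O(n^{-1/2})$ and controls high moments.

## Appendix B. Proofs

### B.1. Proofs for the lower bound

#### B.1.1. Key lemmas

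**Lemma 1.** *The characteristic functions of $\pi_+$ and $\pi_-$ agree on $[-1,1]$, and $\gamma:=E_+|U|-E_-|U|>0$.*

*Proof.* We have $\hat\pi_\sigma(\xi)=\hat f(\xi)-\frac\sigma2[\hat f(\xi-2)+\hat f(\xi+2)]$, which gives the first claim. The identity $|u|=\pi^{-1}\int(1-\cos\xi u)\xi^{-2}d\xi$ gives $\gamma=\frac2\pi\int\hat f(\xi-2)\xi^{-2}d\xi>0$. ∎

**Lemma 2.** *There are absolute constants $\varepsilon\in(0,1)$, $J$ and $\Gamma$ such that, for large $n$ and every height $j<k$,*

$$\Delta_j\asymp c_0\delta,\qquad E_\sigma Z^2\le\Gamma^2\Delta_j^2.$$

*Moreover, $E_\sigma q^2$ and $E_\sigma y_l^2$ are at most $Cc_0^2\delta^2$. The implied constants depend only on $k$.*

*Proof.* At height zero, $K_0\to\infty$, so dominated convergence gives $\Delta_0=c_0\delta(\gamma/2+o(1))$. Also $|q|\le c_0\delta|U|$. The claims follow if $\Gamma$ exceeds an absolute constant.

At height $j\ge1$, write $\Delta=\Delta_{j-1}$ and $g=W^\top u$. Each $g_l$ is symmetric, and $Eg_l^6$ is bounded by an absolute constant. Given $u$, the variable $y_l$ has mean $\Delta\sin(\varepsilon g_l)$ and variance at most $\Gamma^2\Delta^2/J$. Hence $Ey_l=0$, and $y=\varepsilon\Delta g+y'$ with

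$$(E y_l'^2)^{1/2}\le\Delta\big(C\varepsilon^3+\Gamma/\sqrt J\big)\le\varepsilon\gamma\Delta/4,$$

provided $C\varepsilon^2\le\gamma/8$ and $\Gamma/\sqrt J\le\varepsilon\gamma/8$.

Now $Wy=\varepsilon\Delta u+Wy'$ and $\|Wy'\|_1\le\sqrt L\|y'\|$. By (2),

$$\big|4E_\sigma Z-\varepsilon\Delta E_\sigma|U|\big|\le\varepsilon\gamma\Delta/4.$$

Thus $\varepsilon\gamma\Delta/16\le\Delta_j\le3\varepsilon\gamma\Delta/16$. Finally, $|Z|\le\|y\|/(2\sqrt L)$ and

$$(Ey_l^2)^{1/2}\le\varepsilon\Delta\big((E_\sigma U^2)^{1/2}+\gamma/4\big).$$

So $E_\sigma Z^2/\Delta_j^2$ is bounded by an absolute constant that does not involve $\Gamma$, $\varepsilon$ or $J$. Choose $\Gamma$ first, and then $\varepsilon$ and $J$. ∎

Choose $M$ so that the total number $N$ of cells satisfies

$$2^{-k-1}\lambda^{-s}\le N\le2^{-k}\lambda^{-s}.$$

For large $n$ a top block has at most $\log^3n$ cells, so this is possible, with $M\to\infty$ and $M\le n$.

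For the next lemma, let the number of trajectories be Poisson with mean $2n$. Given the reward means, the action–reward samples in different cells are then independent. The rest of the dataset can be generated from these samples without knowing the reward means. Let $\eta_j$ be the total variation distance between the two prior mixture laws of the cell samples below a block of height $j$.

**Lemma 3.** *For small enough $c_0$ and large $n$, we have $\eta_j\le(\log^{(k-j-1)}n)^{-3}$, where $\log^{(0)}n=n$.*

*Proof.* A cell is visited a Poisson number of times, with mean $\nu\le2n/N$. Its likelihood ratio against $q=0$ is $\mathcal L_q=\prod_i(1+qA_iR_i)$, and $E_0\mathcal L_q\mathcal L_{q'}=e^{\nu qq'}$.

Put $\alpha=c_0\delta K_0$. Since $n\lambda^s\delta^2=1/\ell$, a small $c_0$ ensures $\nu\alpha^2\le e^{-3}K_0$. For $i\le K_0$, the power $q^i$ is a trigonometric polynomial in $U$ with frequencies in $[-1,1]$. Lemma 1 therefore gives

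$$4\eta_0^2\le\sum_{i>K_0}\frac{\nu^i}{i!}\big(E_+q^i-E_-q^i\big)^2\le4\sum_{i>K_0}\Big(\frac{e\nu\alpha^2}{i}\Big)^i\le4e^{-2K_0}.$$

This proves the case $j=0$.

At height $j\ge1$, consider a product of at most $\sqrt L$ distinct child signs. Its conditional mean given $u$ is a product of sines. This is a linear combination of functions $e^{\mathrm i\langle\xi,u\rangle}$ with $\|\xi\|_\infty\le\varepsilon\sqrt L\cdot L^{-1/2}\le1$. By Lemma 1, its expectation does not depend on $\sigma$. Hence the joint law of any set of at most $\sqrt L$ child signs does not depend on $\sigma$.

The two laws of a child's data can be written as $(1-\eta_{j-1})Q+\eta_{j-1}Q_\pm$ with a common $Q$. We may therefore mark each child independently with probability $\eta_{j-1}$ and generate the data using only the signs of marked children. If at most $\sqrt L$ children are marked, the conditional law of the data does not depend on $\sigma$.

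By induction, $JL\eta_{j-1}\le18J/\log^{(k-j)}n\le1/e$ for large $n$. Consequently,

$$\eta_j\le\Pr\big(\mathrm{Bin}(JL,\eta_{j-1})>\sqrt L\big)\le(JL\eta_{j-1})^{\sqrt L}\le e^{-\sqrt L}\le(\log^{(k-j-1)}n)^{-3}.\qquad∎$$

#### B.1.2. Proof of Theorem 1

Height $j$ is reached with probability $p_j=2^{-(k-j)}$ and has $d\le N$ coordinates in total. Its covariance is $p_j\kappa_j^2I/d$. Set $\kappa_j^2=d\lambda/p_j\le\lambda^{1-s}\le1$, so that the covariance is $\lambda I$. Then

$$\frac{d\lambda}{\lambda+u}\le d\lambda^su^{-s}\le u^{-s}.$$

This verifies Assumption 4, which is immediate at the remaining stages. Assumptions 2 and 5 hold for large $n$ by construction.

By Lemma 2, (2) and (3), the prior mean of $\|\Sigma_i^{1/2}\theta_i^*\|^2$ is at most $Cc_0^2\delta^2$ for $t\le i\le t+k$. For small $c_0$, Markov's and Chebyshev's inequalities show that under either sign, with prior probability at least $0.9$,

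$$\max_{t\le i\le t+k}\|\Sigma_i^{1/2}\theta_i^*\|\le\delta,\qquad \sigma(\bar Z-m_{k-1})\ge\Delta_{k-1}/2. \tag{6}$$

Let the family consist of the instances satisfying (6) for one of the signs. Since $\Sigma_i\succeq\lambda I$ at these stages, (6) implies Assumption 3 there. Earlier stages have covariance $1$ and weight in $[0,\sqrt2\delta]$, and later stages have weight zero. So the family lies in $\mathcal M$. By (3) and (6), $\sigma\theta_t^*\ge c\delta/\sqrt\tau$.

The Bellman residual vanishes outside blocks of positive height. Within such a block, (2) shows that it equals the fitted value up to sign. This proves both claims about residuals.

Finally, the two mixture laws of $n$ trajectories have total variation distance at most

$$M\eta_{k-1}+2\Pr(\mathrm{Poi}(2n)<n)=o(1).$$

Every test of a uniformly drawn $\sigma$ therefore errs with probability at least $1/2-o(1)$. Instances violating (6) account for at most $0.1$ of this. Some member of the family thus has error probability at least $1/3$. ∎

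### B.2. Proofs for the upper bound

#### B.2.1. Key lemmas

Let $P$ denote expectation over a new trajectory, and $E$ expectation over the batches. Write

$$\|V\|_P=(PV^2)^{1/2},\quad [Y]_p=(E|Y|^p)^{1/p},\quad \|\theta\|_t=\|(\Sigma_t+\lambda I)^{1/2}\theta\|,\quad \|v\|_{t*}=\|(\Sigma_t+\lambda I)^{-1/2}v\|.$$

By (1), $\lambda^{-s}/n=\ell\delta^2$ and $\delta\le n^{-1/4}$. Each of $n\lambda$, $n\delta^2$ and $\lambda^{-r}$ is at least a fixed positive power of $n$ for large $n$. In particular, $n^{-1/2}\le\delta\le\lambda^r$.

Assumption 5 gives $|\mathcal A|\le\mu$ and $P\sum_ax_ax_a^\top\preceq\mu\Sigma_t$. Hence, for any functions $c_a$ of the trajectory,

$$\Big\|\max_a|\langle x_a,\theta\rangle|\Big\|_P\le\sqrt\mu\,\|\theta\|_t,\qquad \Big\|P\sum_ac_ax_a\Big\|_{t*}^2\le\mu P\sum_ac_a^2. \tag{7}$$

**Lemma 4.** *With probability at least $0.9$, the following hold at every stage.*

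*(a) $\frac12(\Sigma_t+\lambda I)\preceq\hat\Sigma_t+\lambda I\preceq2(\Sigma_t+\lambda I)$, and $\|G_tv\|_t\le4\|v\|_{t*}$ for all $v$.*

*(b) $\|\theta_t^0-\theta_t^*\|_t\le C\sqrt\ell\,\delta$ and $\|\theta_t^0\|\le2$.*

*(c) $\|(I-G_t\Sigma_t)(\theta_t^0-\theta_t^*)\|_t\le C\delta$.*

*Proof.* We drop the stage index where possible. The residual $\xi=Y^*-\langle X,\theta^*\rangle$ satisfies $|\xi|\le3$ and $P[X\xi]=0$. Second moments and Markov's inequality give, with probability at least $0.9$ and at all stages,

$$\|(\Sigma+\lambda I)^{-1/2}(\hat\Sigma-\Sigma)\|_F+\|P_{S_t}X\xi\|_{t*}\le C\sqrt\ell\,\delta,\qquad \|\hat\Sigma-\Sigma\|\le Cn^{-1/2},$$

$$P_{S_t}(V^0_{t+1}-V_{t+1})^2\le C\|\theta^0_{t+1}-\theta^*_{t+1}\|_{t+1}^2.$$

The last bound uses (7) and independence of the batches, and both sides are zero at $t=T$.

It follows that $(\Sigma+\lambda I)^{-1}(\hat\Sigma-\Sigma)$ and $(\Sigma+\lambda I)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda I)^{-1/2}$ have norm at most $\epsilon_n=C\sqrt\ell\lambda^r\le1/2$. Since $G\preceq2(\hat\Sigma+\lambda I)^{-1}$, this proves (a).

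Let $Q=I-G\hat\Sigma$ be the projection onto empirical eigenvalues below $\lambda$. Then

$$\|Q\Sigma\|\le\|Q(\hat\Sigma+\lambda I)\|\,\|(\hat\Sigma+\lambda I)^{-1}(\Sigma+\lambda I)\|\le4\lambda.$$

For $0<u\le1$, Jensen's inequality gives $\|Q\Sigma^u\|\le\|Q\Sigma\|^u$. For $u>1$, we have $\|Q\Sigma^u\|\le\lambda\|Q\Sigma^{u-1}\|+\|\hat\Sigma-\Sigma\|$. Therefore $\|Q\Sigma^r\|\le C\lambda^r$, and (a) gives $\|Q\theta^*\|_t\le2\sqrt\lambda\|Q\theta^*\|\le C\delta$.

Now

$$\theta^0-\theta^*=-Q\theta^*+GP_{S_t}[X\xi]+GP_{S_t}[X(V^0_{t+1}-V_{t+1})].$$

By (a) and Cauchy–Schwarz, $\|P_{S_t}[Xg]\|_{t*}^2\le2P_{S_t}g^2$ for every $g$. Backward induction proves the first part of (b). The second follows from $\|\theta^0-\theta^*\|\le C\sqrt\ell\lambda^r$.

Finally, $Q\theta^0=0$, so

$$(I-G\Sigma)(\theta^0-\theta^*)=-Q\theta^*+G(\hat\Sigma-\Sigma)(\theta^0-\theta^*).$$

Its norm is at most $C\delta+C\epsilon_n\sqrt\ell\,\delta\le C\delta$. ∎

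**From now on we condition on a pilot satisfying Lemma 4.** The normal equations and part (c) give

$$\|\theta_t^0+P\zeta_t(V)-\theta_t^*\|_t\le C\delta+4\|V-V_{t+1}\|_P. \tag{8}$$

For $w=\langle v,G_tX_t\rangle$, part (a) gives

$$\|w\|_P\le4\|v\|_{t*},\qquad |w|\le4\lambda^{-1/2}\|v\|_{t*}. \tag{9}$$

Constants may now depend on $c_1$, except for $C_1$ below. The bandwidth satisfies

$$b\le1,\qquad \|b\|_P\le C\delta,\qquad \|x_a/b\|_{t*}^2\le2n\omega. \tag{10}$$

Since $|\phi-\max|\le C$, (7) and (10) imply

$$\|\psi_{t,\cdot}(\theta)-V_t\|_P\le C\delta+\sqrt\mu\,\|\theta-\theta_t^*\|_t. \tag{11}$$

**Lemma 5.** *Every partial derivative of $\phi$ of positive order is bounded by $1$. If $g$ is $\phi$ or $\partial_a\phi$, and $\|u_i\|_1\le1/2$ for all $i$, then*

$$\Big|\prod_i(1+u_i\cdot\nabla)g(q)-g\Big(q+\sum_iu_i\Big)\Big|\le2^{|\mathcal A|}\Big(e^{4\sum_i\|u_i\|_1^2}-1\Big).$$

*Proof.* Bernstein's inequality states that $\|h'\|_{L^1}\le\|h\|_{L^1}$ when $\hat h$ is supported in $[-1,1]$. Thus $\|f^{(j)}\|_{L^1}\le1$ for all $j$. The function $\partial_a\phi$ is an indicator convolved with $f^{\otimes\mathcal A}$, which proves the first claim.

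Write $\prod_i(1+u_i\cdot y)e^{-u_i\cdot y}=1+\sum_{\beta\ne0}c_\beta y^\beta$. For complex $|x|\le1$, we have $|(1+x)e^{-x}-1|\le|x|^2$. Cauchy's estimate on the polydisc of radius $2$ therefore gives

$$|c_\beta|\le2^{-|\beta|}\big(e^{4\sum_i\|u_i\|_1^2}-1\big).$$

By the derivative bounds, all the Taylor series involved converge absolutely. The difference in the statement thus equals $\sum_{\beta\neq0}c_\beta\partial^\beta g(q+\sum_iu_i)$. Summing the coefficient bounds finishes the proof. ∎

**Lemma 6.** *Let $n/\log n\le\nu\le n$ and $2\le p\le\log n$. Suppose that martingale differences $D_1,\dots,D_\nu$ satisfy*

$$\big[E(D_j^2\mid\mathcal F_{j-1})^{1/2}\big]_p\le\beta,\qquad E|D_j|^p\le\beta^p\lambda^{1-p/2}.$$

*Then $[\nu^{-1}\sum_jD_j]_p\le C\beta\sqrt{p/\nu}$.*

*Proof.* The Burkholder–Rosenthal inequality (Pinelis 1994, Theorem 4.1) states that, with an absolute constant,

$$\Big[\sum_jD_j\Big]_p\le C\sqrt p\,\Big[\Big(\sum_jE(D_j^2\mid\mathcal F_{j-1})\Big)^{1/2}\Big]_p+Cp\,\big[\max_j|D_j|\big]_p.$$

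After division by $\nu$, the right side is at most $C\beta\nu^{-1/2}\big(\sqrt p+p(\nu\lambda)^{1/p-1/2}\big)$. The last summand is at most $4$ for $p\le4$. For $p>4$ it is at most $(\log n)(\nu\lambda)^{-1/4}\le1$. ∎

#### B.2.2. Analysis of the debiasing routine

**Proposition 1.** *There is a vector $\bar\theta$, not depending on $\nu$, with $\|\bar\theta-\theta^*_{T-1}\|_{T-1}\le C\delta$ and the following property. For $\nu,p$ as in Lemma 6, the output of $\mathrm{Debias}(\nu)$ satisfies*

$$\|E\tilde\theta-\bar\theta\|_{T-1}\le n^{-1/2},\qquad [\langle v,\tilde\theta-E\tilde\theta\rangle]_p\le Ce^{C_1\omega n/\nu}\sqrt{p/\nu}\,\|v\|_{(T-1)*}.$$

*The constant $C_1$ does not depend on $c_1$.*

*Proof.* **The mean.** Put $\bar\zeta=P\zeta_T(0)$, $\bar V(h)=\psi_{T,h}(\theta_T^0+\bar\zeta)$ and $\bar\theta=\theta_{T-1}^0+P\zeta_{T-1}(\bar V)$. Applying (8), then (11), then (8) again gives the claimed bound on $\bar\theta$. Also $|\bar V|\le C$ and $\|\bar\zeta\|_T\le C\sqrt\ell\,\delta$.

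Fix $h$ with $b>0$. Let $u_i=z(\zeta_i)/\nu$ and $\bar u=Eu_i$. By independence,

$$E\tilde V(h)=b\,(1+\bar u\cdot\nabla)^\nu\phi(z(\theta_T^0)).$$

By (10), $\nu\|\bar u\|_1^2\le C(n/\nu)\omega\ell\delta^2\le C\delta^2\log^3n$. Lemma 5 then gives

$$|E\tilde V(h)-\bar V(h)|\le Cb\,\delta^2\log^3n.$$

By (9) and (10), $\|E\tilde\theta-\bar\theta\|_{T-1}\le C\delta^3\log^3n\le n^{-1/2}$.

**The fluctuation.** By (9) and (10),

$$\|u_i\|_1^2\le\frac{Cn\omega}{\lambda\nu^2}\le\frac1{4p},\qquad E\|u_i\|_1^2\le\frac{C_1n\omega}{8\nu^2},$$

where $C_1$ depends only on $\mu$. Hence

$$e^{4p\|\bar u\|_1^2}\le Ee^{4p\|u_i\|_1^2}\le e^{C_1pn\omega/\nu^2}.$$

Set $\Lambda=e^{C_1\omega n/\nu}$. Telescoping the product in (4) yields

$$\tilde V(h)-E\tilde V(h)=\frac1\nu\sum_{j=1}^\nu\Big\langle\zeta_j-\bar\zeta,\ \sum_ac_{j,a}(h)x_a\Big\rangle, \tag{12}$$

where

$$c_{j,a}(h)=\prod_{i<j}(1+u_i\cdot\nabla)\,(1+\bar u\cdot\nabla)^{\nu-j}\,\partial_a\phi(z(\theta_T^0)).$$

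These coefficients are predictable. Lemma 5 and independence give $[c_{j,a}(h)]_p\le C\Lambda$.

If $g_j$ is predictable with $[\|g_j\|_{T*}]_p\le\beta$, then (9) shows that $\langle\zeta_j-\bar\zeta,g_j\rangle$ satisfies the conditions of Lemma 6 with $C\beta$. We use this twice.

First, apply it to (12) at fixed $h$, using $\|x_a\|_{T*}\le\lambda^{-1/2}$. This gives

$$[\tilde V(h)]_p\le C+C\Lambda\sqrt{p/(\nu\lambda)}\le C\Lambda. \tag{13}$$

Second, normalize $\|v\|_{(T-1)*}=1$, let $w=\langle v,G_{T-1}X_{T-1}\rangle$, and take $g_j=P[w\sum_ac_{j,a}x_a]$. By (7), (9) and Minkowski's inequality, $[\|g_j\|_{T*}]_p\le C\Lambda$. Therefore

$$\big[P[w(\tilde V-E\tilde V)]\big]_p\le C\Lambda\sqrt{p/\nu}.$$

The remaining part of $\langle v,\tilde\theta-E\tilde\theta\rangle$ is

$$(P_S-P)\big[w\,(R_{T-1}+\tilde V-\langle X_{T-1},\theta^0_{T-1}\rangle)\big].$$

Given the first batch, this is an average of independent centered terms. By (9), (13) and Minkowski's inequality, they satisfy the conditions of Lemma 6 with $\beta=C\Lambda$. ∎

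#### B.2.3. Proof of Theorem 2

For $T-t\ge3$, apply Lemma 4(b) with $\ell=1$. In the other cases, normalize $\|v\|_{t*}=1$. It suffices to show $E\langle v,\hat\theta_t-\theta_t^*\rangle^2\le C\delta^2$ given the pilot, since Markov's inequality and Lemma 4 then give probability $3/4$.

**(a) Stage $t=T-1$.** Proposition 1 with $p=2$ bounds the root mean squared error by $C\delta+Cn^{5C_1c_1-1/2}$. Since $n\delta^2$ is at least a fixed positive power of $n$, this is $O(\delta)$ for small $c_1$.

**(b) Stage $t=T-2$.** Choose $c_1$ with $17C_1c_1<1/6$. Let $\theta'=E\tilde\theta_1$. Proposition 1 gives

$$\|\theta'-\theta^*_{T-1}\|_{T-1}\le C\delta,\qquad \|\theta'-E\tilde\theta_0\|_{T-1}\le2n^{-1/2}.$$

Fix a history $h$ at stage $T-1$ with $b>0$. Put $y=z(\theta'-\tilde\theta_0)$ and $y_i=z(\tilde\theta_i-\tilde\theta_0)$. Proposition 1 and (10) show that, for large $n$,

$$[\|y\|_1]_{2K+2}\le C\sqrt{\omega K}\,(\log n)^{17C_1c_1}\le(K+1)/e. \tag{14}$$

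The conditional mean $V^\circ(h)=E[\hat V(h)\mid\tilde\theta_0]$ is the degree-$K$ Taylor polynomial of $\psi_{T-1,h}$ around $\tilde\theta_0$, evaluated at $\theta'$. Lemma 5 and (14) give

$$E\big(V^\circ(h)-\psi_{T-1,h}(\theta')\big)^2\le b^2\,\frac{E\|y\|_1^{2K+2}}{((K+1)!)^2}\le b^2.$$

By (10) and (11), it follows that

$$E\|V^\circ-V_{T-1}\|_P^2\le C\delta^2. \tag{15}$$

Given $\tilde\theta_0$, the $y_i$ are independent. By Proposition 1, $E[\|y_i\|_1^2\mid\tilde\theta_0]\le2\|y\|_1^2+e^{CK\omega}$. Together with (14), this gives, for every $I\subseteq\{1,\dots,K\}$ and uniformly in $h$,

$$E\prod_{i\in I}\|y_i\|_1^2\le e^{CK^2\omega}=n^{o(1)}. \tag{16}$$

Since $|\psi_{T-1,h}(\tilde\theta_0)|\le C+\|y\|_1$, (5) and (16) imply $E\hat V(h)^2\le n^{o(1)}$.

Let $w=\langle v,G_tX_t\rangle$, and decompose

$$\langle v,\hat\theta-\theta_t^*\rangle=\langle v,\theta_t^0+P\zeta_t(V^\circ)-\theta_t^*\rangle+P[w(\hat V-V^\circ)]+(P_S-P)\langle v,\zeta_t(\hat V)\rangle.$$

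The first term has second moment $O(\delta^2)$ by (8) and (15). The third has second moment at most $n^{-1+o(1)}$ by (9) and the bound on $E\hat V(h)^2$.

For the second term, note that $P[w\hat V]$ is affine in each $\tilde\theta_i$ with $i\ge1$. Its slope has the form $g_i=P[w\sum_ac_{i,a}x_a]$, where $c_{i,a}$ does not involve $\tilde\theta_i$ and

$$|c_{i,a}|\le\sum_{j=i}^K\frac1{j!}\prod_{l\le j,\ l\ne i}\|y_l\|_1.$$

By (7) and (16), $E\|g_i\|^2_{(T-1)*}\le n^{o(1)}$. The Efron–Stein inequality, applied given $\tilde\theta_0$, and Proposition 1 now yield

$$E\big(P[w(\hat V-V^\circ)]\big)^2\le\sum_{i=1}^KE\langle g_i,\tilde\theta_i-\theta'\rangle^2\le n^{-1+o(1)}.$$

Since $n^{-1+o(1)}=o(\delta^2)$, the proof is complete. ∎

### B.3. The last-stage benchmark

For the lower bound, give stage $T$ one state and the scalar feature $\sqrt\tau$, where $\tau=n^{-1/(2r+1)}$. Let rewards lie in $\{\pm1\}$ with mean $\pm n^{-1/2}/10$. Earlier stages have constant feature $1$ and reward zero. Both models lie in $\mathcal M_{\rm ex}$, and their last weights are $\pm\tau^r/10$. By Pinsker's inequality, their sample laws have total variation distance less than $1/4$. This gives the lower bound.

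For the upper bound, start at $\theta_0=0$ and run one pass of gradient descent on the last-stage data:

$$\theta_i=\theta_{i-1}+\eta X_i(R_i-\langle X_i,\theta_{i-1}\rangle),\qquad \eta=n^{-2r/(2r+1)}.$$

Let $e_i=\theta_i-\theta_T^*$ and $a_i=\|Ee_ie_i^\top\|$. Then $e_i=(I-\eta\Sigma_T)e_{i-1}+\eta\chi_i$, where the $\chi_i$ are martingale differences with $E\chi_i\chi_i^\top\preceq(8+2a_{i-1})\Sigma_T$. Summing the geometric series gives

$$a_i\le\|(I-\eta\Sigma_T)^i\theta_T^*\|^2+\eta\big(8+2\max_{j<i}a_j\big).$$

For $\eta\le1/12$, induction gives $a_i\le2$. Assumption 3 then yields $a_n\le(r/(\eta n))^{2r}+12\eta\le Cn^{-2r/(2r+1)}$. This bounds the mean squared error of every coordinate. ∎
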